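# Deriving the Null Spectrum of the Lagged Autocovariance via One Rational Map

Claude

*Autonomous unpublished manuscript*

## Abstract

The null spectrum of a lagged autocovariance matrix describes its eigenvalues when the data have no preferred direction. Tolkowsky, Meidler and Zuk determined this spectrum for independent Ornstein–Uhlenbeck lag pairs. Their proof uses the Marchenko–Pastur theorem, asymptotic freeness, the $R$-transform and the atom rule for free convolution. We prove their theorem in full with none of these, from two short lemmas about one rational function $H$. The first completes a square and shows that $H$ is injective on an explicit closed set. The second uses a law of large numbers to express the limiting Stieltjes transform through the inverse of $H$. From $H$ we then read off (i) the atom, (ii) the density and (iii) the edges. The argument also gives the exact aspect ratio at which the support splits in two.

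## 1 Introduction

A noise floor tells us which eigenvalues of an estimated matrix deserve attention. For the symmetrized lagged autocovariance under an isotropic Gaussian null, such a floor comes from the main theorem of Tolkowsky, Meidler and Zuk [1, Theorem 2]. That theorem makes two kinds of claim: the empirical spectrum converges almost surely, and its limit has a specified atom, density and support. Existing arguments handle these claims with separate tools, each much more general than the problem.

We obtain both from one rational map $H$ on one closed set $\Omega$. **Injectivity** of $H$ is an algebraic identity (Lemma 1). **Surjectivity** onto the upper half-plane comes from the random matrix, because every limit point of its resolvent trace supplies a preimage (Lemma 2). Compactness then makes the inverse continuous up to the real axis, and what remains is calculus in one real variable (Theorem 1).

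No theorem of random matrix theory or free probability is used. We quote only the continuity and inversion theorems for Stieltjes transforms. The Marchenko–Pastur law is an output of the argument, as the case of zero lag.

## 2 Related Work

**Prior proofs of convergence.** The proof in [1] rotates the data twice to reach a difference of independent Wishart matrices. It applies the Marchenko–Pastur theorem [2] to each and combines the results by almost sure asymptotic freeness. We keep the Wishart difference and rederive it by polarization. One could then quote the theorem of Silverstein and Bai [3] for weights of both signs, but that theorem contains the whole convergence problem. Yaskov's short proof [4] treats the positive semidefinite case. It uses a martingale step, and it uses positivity to bound denominators. Bhattacharjee, Bose and Dey [5] prove joint convergence for general cross-covariance matrices.

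Lemma 2 follows the classical leave-one-out method of [2, 3], and the use of a sixth moment uniformly over the samples comes from [3]. We divide only after passing to the limit, so no denominator has to be estimated. We also need no martingale, interlacing or tightness argument.

**Prior descriptions of the limit.** In [1] the atom comes from the free-convolution atom rule, due to Bercovici and Voiculescu [6]. The two-interval shape for $\gamma>2$ is stated there without a derivation. Kumar and Charan [7] obtain the cubic for aspect ratios at most one and select its root with computer algebra. Hazarika and Paul [8] analyze the cubic for uncorrelated pairs. For a related free difference, Banica and Nechita [9] count the intervals of the support through the discriminant of the discriminant.

Reading a support from the inverse of a Stieltjes transform goes back to [2] and to Silverstein and Choi [10]. The work closest to ours is that of Biane [11] and Huang [12] on free convolutions. From them we take the form of $H$ and $\Omega$, and the use of a convex function to locate the support. Lemma 1 is their Cauchy–Schwarz estimate written as an identity. Our contribution is to join this identity directly to the leave-one-out step. It then gives uniqueness of the limit, continuity at the boundary, the choice of root and the order of the edges, with no global inversion theorem and no study of a boundary curve.

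## 3 Problem setup and the rational map

Fix $\sigma>0$ and a lag $\tau\ge0$. A stationary lag pair $(X_0,X_\tau)$ is a centered, jointly Gaussian pair of vectors in $\mathbb R^d$. Each has covariance $\sigma^2I_d$, and their cross-covariance is $\sigma^2e^{-\tau/2}I_d$. From $N$ independent pairs form

$$
M=\frac1{2N}\sum_{n=1}^N\Big(X_0^{(n)}X_\tau^{(n)\top}+X_\tau^{(n)}X_0^{(n)\top}\Big).
$$

This is the matrix $\widetilde C^{\mathrm{sym}}(\tau)$ of [1]. We let $N\to\infty$ with $\gamma_N=d/N\to\gamma\in(0,\infty)$. The matrices for different $N$ may be coupled in any way.

**Polarization.** Put $c_\pm=\frac{\sigma^2}{2}(1\pm e^{-\tau/2})$. The vectors $u=(X_0+X_\tau)/2$ and $v=(X_0-X_\tau)/2$ are jointly Gaussian and uncorrelated, hence independent. Their covariances are $c_+I_d$ and $c_-I_d$, and $\frac12(X_0X_\tau^\top+X_\tau X_0^\top)=uu^\top-vv^\top$. Therefore

$$
M=\frac1N\sum_{t\in T}\sum_{n=1}^N t\,\xi_{t,n}\xi_{t,n}^\top ,\tag{1}
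$$

with independent standard Gaussian vectors $\xi_{t,n}$. Here $T=\{c_+,-c_-\}$ if $\tau>0$, and $T=\{\sigma^2\}$ if $\tau=0$.

**Definition 1 (The map and its domain).** Let

$$
H(w)=w\Big(\gamma+\sum_{t\in T}\frac{t}{w-t}\Big),\qquad
\Phi(w)=\sum_{t\in T}\frac{t^2}{|w-t|^2},
$$

$$
\Omega=\{w\in\mathbb C:\ \operatorname{Im}w\ge0,\ \Phi(w)\le\gamma\}.
$$

We set $\Phi=+\infty$ on $T$, so $\Omega$ is closed and contains no pole of $H$. Note that $H(0)=0$ and $\Phi(0)=|T|$.

**Lemma 1 (Completing the square).** *For distinct $w,w'\in\mathbb C\setminus T$,*

$$
2\operatorname{Re}\frac{H(w)-H(w')}{w-w'}
=\big[\gamma-\Phi(w)\big]+\big[\gamma-\Phi(w')\big]
+\sum_{t\in T}\Big|\frac{t}{w-t}-\frac{t}{\overline{w'}-t}\Big|^2 .\tag{2}
$$

*Hence $H$ is injective on $\Omega$ and strictly increasing on $\Omega\cap\mathbb R$. Moreover, away from $T$,*

$$
\operatorname{Im}H(w)=\big[\gamma-\Phi(w)\big]\operatorname{Im}w,
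\qquad H'(x)=\gamma-\Phi(x)\quad(x\in\mathbb R).\tag{3}
$$

(Proof: Appendix A.1.)

## 4 Limit spectrum: inverting the map

Write $\mathbb C^+$ for the open upper half-plane. The Stieltjes transform of the empirical spectral distribution of $M$ is $g_N(z)=d^{-1}\operatorname{tr}(z-M)^{-1}$.

**Lemma 2 (The matrix supplies the inverse).** *For each $z\in\mathbb C^+$ there is $w\in\Omega$ with $H(w)=z$, and $g_N(z)\to1/(\gamma w)$ almost surely.* (Proof: Appendix A.2.)

These two lemmas yield the following result, which contains [1, Theorem 2].

**Theorem 1 (Null spectrum of the lagged autocovariance).** *Let $\tau>0$. Almost surely, the empirical spectral distribution of $M$ converges weakly to*

$$
\mu=\max(0,1-2/\gamma)\,\delta_0+\tilde\rho(\lambda)\,d\lambda .
$$

*The density $\tilde\rho$ has mass $\min(1,2/\gamma)$. It is continuous on $\mathbb R\setminus\{0\}$, and on $\mathbb R$ if $\gamma\neq2$. Put*

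$$
a=c_+c_-\gamma^2\lambda,\qquad
b=\gamma\big[c_+c_-(2-\gamma)+\lambda(c_+-c_-)\big],\qquad
c=(c_+-c_-)(1-\gamma)-\lambda,
$$

$$
\Delta_\tau(\lambda)=18abc-4b^3+b^2c^2-4ac^3-27a^2,
\qquad
\gamma_*=\frac{\big(c_+^{2/3}+c_-^{2/3}\big)^3}{\sigma^4}.
$$

*(i) **Edges.** Every boundary point of the support of $\tilde\rho$ is a real root of the quartic $\Delta_\tau$. The smallest and largest real roots, $\lambda_-(\tau)$ and $\lambda_+(\tau)$, are the extreme points of this support. We have $\gamma_*<2$, and:*

- *if $\gamma\le\gamma_*$, the support is one interval;*
- *if $\gamma>\gamma_*$, there are four distinct real roots and the support is two disjoint intervals;*
- *if $\gamma>2$, the gap between the two intervals contains $0$.*

*(ii) **Density.** Let $G$ be the Stieltjes transform of $\mu$. Let $\lambda\in\mathbb R$, with $\lambda\ne0$ if $\gamma\ge2$. Then $\tilde\rho(\lambda)=-\pi^{-1}\operatorname{Im}G(\lambda+i0)$, and $G(\lambda+i0)$ solves*

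$$
aG^3+bG^2+cG+1=0.\tag{4}
$$

*It is the unique root in the open lower half-plane when $\Delta_\tau(\lambda)<0$, and it is real otherwise.*

*(iii) **Extreme lags.** For $\tau=0$ the almost sure limit is the Marchenko–Pastur law, with upper edge $\lambda_+(0)=\sigma^2(1+\sqrt\gamma)^2$. At the other extreme,*

$$
\lim_{\tau\to\infty}\lambda_+(\tau)=\frac{\sigma^2}{8}\big(\sqrt{1+4\gamma}+3\big)^{3/2}\sqrt{\sqrt{1+4\gamma}-1}.\tag{5}
$$

(Proof: Appendix B.)

**The case $\gamma=2$.** Here the density is unbounded near $0$ (Appendix B.4). The term "continuous density" in [1] must then be read as the density of the continuous part.

**Computing the noise floor.** The proof gives $\lambda_+(\tau)=\min_{x>c_+}H(x)$, so the floor can be computed without forming the quartic. It also shows that the gap opens before the atom appears. For example, $e^{-\tau/2}=7/9$ gives $\gamma_*=125/81$, while the atom requires $\gamma>2$.

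## 5 Discussion

The shape of the limit is decided by comparing $\gamma$ with the function $\Phi$. There is an atom when $\gamma$ exceeds $\Phi(0)$, and a gap when $\gamma$ exceeds the minimum of $\Phi$ between its poles. The edges are values of $H$ at real points where $\Phi=\gamma$. Since $\Phi(0)=|T|$, this also explains why the atom threshold jumps from $1$ to $2$ when the lag becomes positive.

**Scope and limitations.** Like the theorem in [1], ours concerns the empirical distribution for independent pairs, and does not assert convergence of the largest eigenvalue. Gaussianity is used twice: to make $u$ and $v$ independent, and to turn a quadratic form into a sum of independent terms.

**Future directions.** Lemmas 1 and 2 hold, with the same proofs, for any finite nonempty set $T$ of nonzero real weights. Overlapping pairs along a trajectory of fixed length also give a matrix of the form (1), with more weights and possibly with repetitions. The same approach may therefore give a convenient noise floor for the trajectory-averaged estimator of [1].

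## References

[1] S. Tolkowsky, O. Meidler and O. Zuk. Measuring and decomposing mode separation via the canonical diffusion. arXiv:2605.08777, 2026.

[2] V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mat. Sb.* 72:507–536, 1967.

[3] J. W. Silverstein and Z. D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* 54:175–192, 1995.

[4] P. Yaskov. A short proof of the Marchenko–Pastur theorem. arXiv:1506.04922, 2015.

[5] M. Bhattacharjee, A. Bose and A. Dey. Joint convergence of sample cross-covariance matrices. arXiv:2103.11946, 2021.

[6] H. Bercovici and D. Voiculescu. Regularity questions for free convolution. *Oper. Theory Adv. Appl.* 104:37–47, 1998.

[7] S. Kumar and S. Sai Charan. Spectral statistics for the difference of two Wishart matrices. arXiv:2011.07362, 2020.

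[8] J. Hazarika and D. Paul. Limiting spectral distribution of the commutator of two data matrices. arXiv:2503.00014, 2025.

[9] T. Banica and I. Nechita. Asymptotic eigenvalue distributions of block-transposed Wishart matrices. arXiv:1105.2556, 2011.

[10] J. W. Silverstein and S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* 54:295–309, 1995.

[11] P. Biane. On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.* 46:705–718, 1997.

[12] H.-W. Huang. Supports of measures in a free additive convolution semigroup. arXiv:1205.5542, 2012.

[13] J. S. Geronimo and T. P. Hill. Necessary and sufficient condition that the limit of Stieltjes transforms is a Stieltjes transform. *J. Approx. Theory* 121:54–60, 2003.

## Appendix A. The Two Lemmas

### A.1 Proof of Lemma 1

Put $\alpha_t=t/(w-t)$ and $\alpha_t'=t/(w'-t)$. Since $tw/(w-t)=t+t^2/(w-t)$,

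$$
\frac{H(w)-H(w')}{w-w'}=\gamma-\sum_{t\in T}\alpha_t\alpha_t' .
$$

Taking $w'=\bar w$, or letting $w'\to w\in\mathbb R$, gives (3). The identity $-2\operatorname{Re}(\alpha\alpha')=|\alpha-\overline{\alpha'}|^2-|\alpha|^2-|\alpha'|^2$ gives (2).

For distinct $w,w'\in\Omega$, both brackets in (2) are nonnegative. The last sum is positive, because distinct points of the closed upper half-plane are not conjugate. So the difference quotient has positive real part, which proves both injectivity and monotonicity. ∎

### A.2 Proof of Lemma 2

Let $\eta=\operatorname{Im}z$, $R=(z-M)^{-1}$ and $g_N=g_N(z)$. For $k=(t,n)$, let $R_k$ be the resolvent obtained by deleting the $k$th term of (1). Both resolvents have norm at most $1/\eta$, and

$$
R-R_k=\tfrac tN\,R\,\xi_k\xi_k^\top R_k .\tag{6}
$$

Put $p_k=\xi_k^\top R\,\xi_k/d$ and $q_k=\xi_k^\top R_k\xi_k/d$. Multiply (6) by $\xi_k^\top$ on the left and $\xi_k$ on the right, and take the trace of $zR=I+MR$. This gives

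$$
p_k\,(1-\gamma_N\,t\,q_k)=q_k,\qquad\quad zg_N=1+\frac1N\sum_{k=(t,n)}t\,p_k .\tag{7}
$$

**A law of large numbers.** The matrix $R_k$ is independent of $\xi_k$. It is diagonal in a real orthonormal basis, with entries $r_i$ satisfying $|r_i|\le1/\eta$. Given $R_k$, the coordinates $\zeta_i$ of $\xi_k$ in this basis are independent standard normals, and

$$
q_k-\frac{\operatorname{tr}R_k}{d}=\frac1d\sum_{i=1}^d r_i(\zeta_i^2-1),
\qquad
\frac{\|\xi_k\|^2}{d}-1=\frac1d\sum_{i=1}^d(\zeta_i^2-1).
$$

Both averages have sixth absolute moment $O(d^{-3})$. Indeed, in the expansion a term has mean zero unless each of its indices is repeated, and only $O(d^3)$ terms remain. There are at most $2N$ values of $k$, so these moments are summable over $k$ and $N$. Almost surely, then, both averages tend to $0$ uniformly in $k$.

Work on this event. The bounds

$$
|p_k|\le\frac{\|\xi_k\|^2}{d\,\eta},\qquad
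|\operatorname{tr}R-\operatorname{tr}R_k|\le\frac{|t|\,\|\xi_k\|^2}{N\eta^2},
$$

the second from (6), show that both left sides are bounded uniformly in $k$ and $N$. In particular $\max_k|q_k-g_N|\to0$.

**Passing to the limit.** The sequence $g_N$ is bounded. Let $g$ be its limit along a subsequence. Along that subsequence, (7) gives $p_k(1-\gamma tg)\to g$ uniformly in $k$. The factor $1-\gamma tg$ is nonzero, since its vanishing would force $g=0$, where it equals $1$. The second identity in (7) therefore becomes

$$
zg=1+\sum_{t\in T}\frac{tg}{1-\gamma tg}.
$$

So $g\ne0$, and division by $g$ gives $z=H(w)$ with $w=1/(\gamma g)\notin T$. Since $\operatorname{Im}g\le0$, we have $\operatorname{Im}w\ge0$. Then (3) and $\operatorname{Im}z>0$ give $w\in\Omega$. By Lemma 1 there is only one such $w$, so the whole sequence converges to $1/(\gamma w)$. ∎

## Appendix B. Proof of Theorem 1

We use two standard facts about the transform $G_\nu(z)=\int(z-x)^{-1}\,d\nu(x)$ of a probability measure $\nu$ on $\mathbb R$.

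- **Continuity** [13]. If $G_{\nu_N}\to G$ pointwise on $\mathbb C^+$ and $iyG(iy)\to1$ as $y\to\infty$, then $G=G_\nu$ for a probability measure $\nu$, and $\nu_N\to\nu$ weakly.
- **Inversion.** As $y\downarrow0$, the measures $-\pi^{-1}\operatorname{Im}G_\nu(\lambda+iy)\,d\lambda$ converge weakly to $\nu$, and $iyG_\nu(iy)\to\nu(\{0\})$.

Step 1 allows $\tau\ge0$. Steps 2 and 3 assume $\tau>0$.

### B.1 Step 1: convergence and the atom

Set $H(\infty)=\infty$. By Lemma 1, $H$ is a continuous injection of the compact set $\Omega\cup\{\infty\}$ into the Riemann sphere. It is therefore a homeomorphism onto a compact image. This image lies in $\mathbb C^+\cup\mathbb R\cup\{\infty\}$ by (3) and contains $\mathbb C^+$ by Lemma 2, so it is that whole set. Let $W$ be the continuous inverse, and put $G=1/(\gamma W)$. The equation $H(W(z))=z$ reads

$$
zG(z)=1+\frac1\gamma\sum_{t\in T}\frac{t}{W(z)-t}\qquad(z\in\mathbb C^+).\tag{8}
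$$

By Lemma 2, almost surely $g_N\to G$ on a countable dense subset of $\mathbb C^+$. The bound $|g_N'(z)|\le(\operatorname{Im}z)^{-2}$ extends this to all of $\mathbb C^+$. As $z\to\infty$ we have $W(z)\to\infty$, so $zG(z)\to1$ by (8). Hence the empirical spectral distribution converges weakly, almost surely, to a probability measure $\mu$ with transform $G$.

Since $H(0)=0$, the function $W$ can vanish only at $0$. Thus $G$ is continuous up to the real axis away from $0$. By inversion, $\mu$ has the continuous density $\tilde\rho=-\pi^{-1}\operatorname{Im}G$ on $\mathbb R\setminus\{0\}$. At the origin there are two cases, because $\Phi(0)=|T|$.

- If $\gamma<|T|$, then $0\notin\Omega$, so $W(0)\ne0$. Thus $G$ and $\tilde\rho$ are continuous at $0$, and there is no atom.
- If $\gamma\ge|T|$, then $0\in\Omega$, so $W(0)=0$. Letting $z=iy\to0$ in (8) gives $\mu(\{0\})=1-|T|/\gamma$.

The density carries the remaining mass, $\min(1,|T|/\gamma)$.

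### B.2 Step 2: the density

Fix $\lambda\in\mathbb R$. By (3), a solution of $H(w)=\lambda$ in $\mathbb C^+$ has $\Phi(w)=\gamma$, and so lies in $\Omega$. Consequently

$$
w\in\mathbb C^+\ \text{ and }\ H(w)=\lambda\quad\Longrightarrow\quad w=W(\lambda).\tag{9}
$$

We have

$$
H(w)=\gamma w+\frac{(c_+-c_-)w^2+2c_+c_-w}{(w-c_+)(w+c_-)},
$$

and clearing denominators gives

$$
\gamma^2(w-c_+)(w+c_-)\big(H(w)-\lambda\big)=(\gamma w)^3+c\,(\gamma w)^2+b\,(\gamma w)+a .\tag{10}
$$

The right side is a real monic cubic in $\gamma w$, with discriminant $\Delta_\tau(\lambda)$. It does not vanish on $T$, where $H$ has simple poles. Its roots are therefore the solutions of $H(w)=\lambda$, with the same multiplicities.

When $W(\lambda)\ne0$, substituting $\gamma w=1/G(\lambda)$ in (10) gives (4). A real cubic has a root in $\mathbb C^+$ exactly when its discriminant is negative. By (9), that root is then $W(\lambda)$, so

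$$
W(\lambda)\notin\mathbb R\iff\Delta_\tau(\lambda)<0.\tag{11}
$$

The map $w\mapsto1/(\gamma w)$ exchanges the two half-planes, and (ii) follows.

### B.3 Step 3: the edges

On the real line, $\Phi$ increases from $0$ to $\infty$ on $(-\infty,-c_-)$ and decreases from $\infty$ to $0$ on $(c_+,\infty)$. Between the poles it is strictly convex and tends to $\infty$ at both ends. Its derivative vanishes there when

$$
(c_+-x):(x+c_-)=c_+^{2/3}:c_-^{2/3}.
$$

Since $c_++c_-=\sigma^2$, the minimum value is $\gamma_*$. Also $\gamma_*<\Phi(0)=2$, because $\Phi'(0)=2/c_+-2/c_-\ne0$. It follows that

$$
\Omega\cap\mathbb R=(-\infty,x_-]\ \cup\ J\ \cup\ [x_+,\infty),
\qquad x_-<-c_-,\quad J\subset(-c_-,c_+),\quad x_+>c_+ .
$$

The set $J$ is empty if $\gamma<\gamma_*$, a point if $\gamma=\gamma_*$, and a nondegenerate compact interval if $\gamma>\gamma_*$.

The density is positive where $W$ is not real, that is, off $H(\Omega\cap\mathbb R)$. By Lemma 1, $H$ is strictly increasing on all of $\Omega\cap\mathbb R$, and $H(x)\to\pm\infty$ as $x\to\pm\infty$. So $H(J)$ is a compact subset of $(H(x_-),H(x_+))$, and the support of $\tilde\rho$ is the closure of

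$$
\big(H(x_-),H(x_+)\big)\setminus H(J).
$$

This closure is one interval if $\gamma\le\gamma_*$, and two disjoint intervals if $\gamma>\gamma_*$. If $\gamma>2=\Phi(0)$, then $0$ is interior to $J$. In that case $0=H(0)$ lies in the gap, and $\tilde\rho$ extends continuously by $0$ at the origin.

The polynomial $\Delta_\tau$ is a quartic, with leading coefficient $\gamma^2(c_+-c_-)^2+4\gamma^2c_+c_-=\gamma^2\sigma^4$. It vanishes at a real $\lambda$ exactly when (10) has a multiple root, and a multiple root of a real cubic is real. By (3), this means $\lambda=H(x)$ for a real $x$ with $\Phi(x)=\gamma$. The real roots of $\Delta_\tau$ are thus exactly the images of $x_-$, $x_+$ and the endpoints of $J$.

Hence $\lambda_\pm(\tau)=H(x_\pm)$, and (i) follows. By (3), $x_+$ also minimizes $H$ on $(c_+,\infty)$.

### B.4 Boundary cases

**Zero lag.** Here $|T|=1$, so Step 1 gives the atom $\max(0,1-1/\gamma)$. For $\lambda\neq0$ and $w=1/(\gamma G)$, the equation $H(w)=\lambda$ reads

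$$
\gamma\sigma^2\lambda\,G^2+\big(\sigma^2(1-\gamma)-\lambda\big)G+1=0 .
$$

Its discriminant is $(\lambda-\ell_-)(\lambda-\ell_+)$, where $\ell_\pm=\sigma^2(1\pm\sqrt\gamma)^2$. The implication (9) holds as before and selects the lower root whenever the roots are not real. Therefore

$$
\tilde\rho(\lambda)=\frac{\sqrt{(\ell_+-\lambda)(\lambda-\ell_-)}}{2\pi\gamma\sigma^2\lambda}
\quad\text{on }(\ell_-,\ell_+),
$$

and $\tilde\rho=0$ elsewhere. This is the Marchenko–Pastur law, with upper edge $\ell_+$.

**Infinite lag.** Since $\Phi'(x_+)<0$, both $x_+$ and $H(x_+)$ depend continuously on $(c_+,c_-)\in(0,\infty)^2$. We may therefore evaluate them at the limit $c_+=c_-=\kappa:=\sigma^2/2$. For $x>\kappa$ put $y=2\kappa^2/(x^2-\kappa^2)$. Then

$$
\Phi(x)=y(y+1),\qquad H(x)=x(\gamma+y),\qquad x=\kappa\sqrt{(y+2)/y}.
$$

At $x_+$ we have $y(y+1)=\gamma$, so $y=\tfrac12(\sqrt{1+4\gamma}-1)$ and $\gamma+y=y(y+2)$. Thus $H(x_+)=\kappa\,y^{1/2}(y+2)^{3/2}$, which is (5). This proves (iii) and completes the proof of Theorem 1. ∎

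**Remark (The exception at $\gamma=2$ is necessary).** Let $\tau>0$ and $\gamma=2$. Near $0$ we have $H(w)=\beta w^2+O(w^3)$, with $\beta=1/c_--1/c_+>0$. As $\lambda\uparrow0$, it follows that $W(\lambda)\sim i\sqrt{|\lambda|/\beta}$, and so $\tilde\rho(\lambda)\sim(2\pi)^{-1}\sqrt{\beta/|\lambda|}$.
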